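# Nearly Tight Query Bounds for Functionally Equivalent Extraction of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A functionally equivalent extraction attack queries a neural network until it can reproduce the network's output on every input. Jagielski et al. proved that, when each of the $d$ input features takes $p$ values, this can cost $p^k$ queries for a depth 2 ReLU network of width $3k$.

We strengthen this lower bound and give a nearly matching attack. If the first-layer weights are integers of magnitude at most $W$, the worst-case cost at width $k+1$ is

$$\min\{p^d,\;2^d(pW\sqrt k)^k\}$$

up to a factor that is polylogarithmic in $p$ for fixed $d$, and polynomial in $d\log p$ for fixed $k$ and $W$. For all parameters, we determine the logarithm of the cost up to a constant factor. The same formula governs networks of arbitrary depth whose first layer has width $k$, and there the queries can be fixed in advance. Finally, we show that the exponential dependence on width comes from the ReLU at the output. With linear logits, any two-layer network in fixed dimension can be extracted with a number of queries linear in its width.

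## 1 Introduction

A model that answers queries reveals something about itself with each answer. The most damaging outcome for its owner is *functionally equivalent extraction*, in which the adversary ends up with a copy that never disagrees with the original. Attacks of this kind succeed on generic or trained networks [1–4], including networks with quantized weights [5].

They cannot succeed cheaply on all networks. Theorem 1 of Jagielski et al. [1] gives depth 2 networks of width $3k$ that require $p^k$ queries on inputs of precision $p$. Their construction hides a small bump in $k$ coordinates and spends three neurons on each. Berner, Grohs and Voigtlaender [6] proved related bounds for approximate recovery on a continuous domain, again with exponent one third of the width. To our knowledge, the worst-case cost at finite precision has remained open between the bound of [1] and exhaustive search.

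In this paper we nearly close that gap. The answer depends on the precision of the weights as well as that of the inputs. With unrestricted weights, width 2 already forces exhaustive search. We therefore track a bound $W$ on the integer weights of the first layer. The networks of [1] have $W=1$, and we improve their bound for every $W$.

Our results are as follows.

- We raise the lower bound from $p^k$ at width $3k$ to roughly $\min\{p^d,2^d(pW\sqrt k)^k\}$ at width $k+1$, for the same architecture.
- We give a deterministic attack that nearly meets this bound on every network of that architecture, with no general position assumption.
- We show that arbitrary later layers and activations add about as much hardness as one more first-layer neuron.
- We show that for two-layer networks with linear logits, width does not enter the exponent of $p$.

## 2 Preliminaries

Logarithms are in base 2, and all implicit constants are absolute. Each feature takes $p\ge2$ equally spaced values. We assume that $p$ is a power of two, as it is for features stored in a fixed number of bits. After rescaling, the domain is

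$$\mathcal X=\{0,\dots,p-1\}^d .$$

We identify functions that agree on $\mathcal X$.

A *$W$-matrix* is an integer matrix with entries in $[-W,W]$, where $W\ge1$ is an integer. We consider three classes of victims. In each, the first layer is an unknown $h\times d$ $W$-matrix $A$ with rows $a_1,\dots,a_h$.

- $\mathcal L_h$ contains the two-layer networks with a linear logit,
$$F(x)=c+\sum_{i=1}^h\alpha_i\,\mathrm{ReLU}(a_i\cdot x+b_i),$$
where $c,\alpha_i,b_i$ are arbitrary reals. This is the architecture attacked in Section 6 of [1].
- $\mathcal N_h=\{\mathrm{ReLU}(F):F\in\mathcal L_h\}$ contains the networks of width $h$ and depth 2 with a ReLU in both layers. This is the architecture in the proof of Theorem 1 of [1].
- $\mathcal G_h$ contains all functions $g(Ax)$, with $g$ arbitrary. It covers any depth, any activations, and any deterministic output, such as logit vectors, rounded scores or labels.

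A real quantization scale for each neuron can be absorbed into the other parameters. Both $\mathcal L_h$ and $\mathcal N_h$ are contained in $\mathcal G_h$.

Our bounds use the quantities

$$B_k=\min\{p^d,\;2^d(pW\sqrt k)^k\},\qquad s_k=\min\{d,\;\lfloor 2k\log(32W\sqrt k)\rfloor\},\qquad \lambda=2d\log p .$$

For $1\le k\le d$ we have $k\le s_k\le d\le\log B_k$.

## 3 The Cost of Extraction

### 3.1 Adversarial Goal and Capabilities

The adversary knows the class of the victim, including $d,p,h$ and $W$. It may query any points of $\mathcal X$ and receives exact outputs. It must return a function equal to the victim on all of $\mathcal X$. As in Theorem 1 of [1], we count queries and do not restrict computation.

We write $Q(\mathcal C)$ for the least number of queries with which a randomized adaptive adversary succeeds with probability at least $2/3$ on every victim in $\mathcal C$. All of our attacks are deterministic and never fail.

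| Victim of width $h$ | Source | Lower bound | Upper bound |
|---|---|---|---|
| Depth 2, $\mathcal N_h$ | [1] | $\min\{p^d,p^{\lfloor h/3\rfloor}\}$ | $p^d$ (trivial) |
| Depth 2, $\mathcal N_h$, $h\ge2$ | Theorem 1 | $\min\{p^d,(pW)^{h-1}\}$ | same |
| Any depth, $\mathcal G_h$ | Theorem 2 | $\min\{p^d,(pW)^h\}$ | same |
| Linear logit, $\mathcal L_h$, $h\ge3$ | Theorem 3 | $\min\{p^d,pW\}$ | $\min\{p^d,hpW\}$ |

*Table 1: Worst-case queries for fixed $d$, omitting factors that depend only on $d$ and powers of $\log p$. The theorems also give the dependence on $d$.*

### 3.2 How Hard is Model Extraction?

We state the results here along with the ideas behind them. Sections 4 and 5 describe the attacks, and the appendices contain the proofs.

**Depth 2 networks.** Our main theorem replaces Theorem 1 of [1].

**Theorem 1.** *For $1\le k\le d$,*

$$\tfrac13\,18^{-s_k}B_k\;\le\;Q(\mathcal N_{k+1})\;\le\;\lambda^{O(s_k)}B_k .$$

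*Moreover,*

$$3\,Q(\mathcal N_{k+1})\;\ge\;\max\Big\{2^{d-k}p^k,\ \min\{p^d,(pW\sqrt k/9)^k\}\Big\}.$$

*The lower bounds hold even if the adversary may query any real point of $[0,p-1]^d$.*

The hard networks test a system of linear equations. By a standard trick, $k$ equations can be written as $k+1$ inequalities, and each inequality costs one neuron. We choose the equations so that their left-hand sides take as many values as possible, since each value is a separate place to hide a bump. The last neuron can also pin all unused coordinates to a secret corner, which accounts for the factor $2^d$.

For fixed $d$ and $W$, and $2\le k\le d$, the theorem shows that $k+1$ is the smallest width that forces $\Omega(p^k)$ queries as $p$ grows. The other factors matter at realistic sizes. For $28\times28$ images with 8-bit pixels, the construction of [1] needs width 2352 to force $\Omega(p^d)$ queries. Ours does so at width 575, with all weights in $\{-1,0,1\}$.

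**Deeper networks.** It is natural to expect that further layers make extraction much harder. In the worst case, they are together worth about one first-layer neuron.

**Theorem 2.** *For $1\le k\le d$,*

$$\big|\log Q(\mathcal G_k)-\log B_k\big|=O\Big(\min\big\{s_k\log\lambda,\ \sqrt{s_k\log B_k}\big\}\Big).$$

*The upper bound is attained by an explicit set of queries fixed in advance. The lower bound holds for ReLU networks of depth 3.*

In particular, $Q(\mathcal G_k)=B_k^{1+o(1)}$ whenever $s_k=o(\log B_k)$. For all parameters with $1\le k\le d$, the two theorems together give

$$\log\big(3Q(\mathcal N_{k+1})\big)=\Theta\big(\min\{d\log p,\ d+k\log(kpW)\}\big).$$

Indeed, the right side is $\Theta(\log B_k)$. By Theorem 1, the left side is at least $d$ and at least $\log B_k-O(d)$. The upper bound is trivial for $k=d$, and otherwise follows from $\mathcal N_{k+1}\subseteq\mathcal G_{k+1}$ and $\log B_{k+1}=O(\log B_k)$.

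**Linear logits.** Removing the output ReLU changes the answer.

**Theorem 3.** *Let $h\ge3$ and $r_h=\min\{d,\lfloor2\log(8hW)\rfloor\}$. Then*

$$\lambda^{-O(r_h)}B_1\;\le\;Q(\mathcal L_h)\;\le\;\lambda^{O(r_h)}\,h\,B_1 .$$

*The upper bound is attained by an explicit set of queries fixed in advance, and holds for any activation function and any number of logits.*

If $h$ and $W$ are polynomial in $d$, the cost is $2^dp$ up to a factor quasi-polynomial in $d\log p$. Thus the hardness of [1] does not carry over to linear logits with small weights.

## 4 Non-Adaptive Extraction

The attack behind Theorems 2 and 3 combines two known ideas.

- A vertex of the integer hull of a system with few equations and small coefficients has few nonzero coordinates [14, 15]. Berndt, Jansen and Klein [16] prove this by concentration and the pigeonhole principle.
- A function whose shifts or derivatives span a small space can be detected on a hyperbolic cross. This appears in multivariate Prony methods [17] and in polynomial identity testing [18].

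**Attack intuition.** Suppose that two networks differ, and let $x$ be the lexicographically first input where their difference $\varphi$ is nonzero. If $x$ lies deep inside the domain, there is a large set $U$ of offsets for which the matrix $(\varphi(x+u-v))_{u,v\in U}$ is defined. The choice of $x$ makes this matrix triangular and nonsingular. A narrow first layer, however, forces it to have low rank. So $x$ must be close to the boundary.

Ranks add when we subtract two networks. A pigeonhole argument applied to both first layers at once would instead square the bound.

**The query set.** Let $\mu(t)=1+\min\{t,p-1-t\}$, and call coordinate $j$ of $x$ *interior* if $\mu(x_j)>1$. Define

$$H(r,N)=\Big\{x\in\mathcal X:\ x\text{ has at most }r\text{ interior coordinates and }\prod_{j}\mu(x_j)\le N\Big\}.$$

The attack queries $H(r,N)$, with $r$ and $N$ as in Lemma 4, and returns any consistent member of the class.

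## 5 Adaptive Extraction

Applied to $\mathcal N_{k+1}$, the preceding attack pays for all $k+1$ neurons. Theorem 1 requires us to pay for only $k$.

**Attack intuition.** When the inputs to $k$ neurons are held fixed, the output is monotone in the input to the last one. We can therefore slide a point with positive output toward the boundary without losing positivity. This makes it cheap to verify that the victim vanishes on a polytope. Where the victim is positive, the output ReLU has no effect, and the rank argument for linear logits applies.

### 5.1 Attack Overview

The attack repeats three phases, following the usual scheme of simulating equivalence queries with test sets [21].

- **Hypothesis selection** takes the pointwise median of a few networks consistent with the answers so far. This adapts the sampled majority vote of [22].
- **Verification** splits the domain into polytopes on which the median is affine, and queries a test set in each. The test sets use the dyadic decomposition of [19, 20].
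- **Elimination** discards the networks contradicted by the new answers. If no answer contradicted the median, the attack returns it.

### 5.2 A Hybrid Strategy

This procedure has overhead $\lambda^{O(d)}$, which is too large in high dimension. By Section 4, however, the victim is determined by its values on the faces of $\mathcal X$ of dimension $s_{k+1}$. Running the adaptive attack separately on each of these faces gives the upper bound of Theorem 1.

## 6 Related Work

Exact extraction from real-valued queries has been studied under linear independence [1, 2], under general position assumptions [4], and experimentally for deep and quantized networks [3, 5]. These attacks are far cheaper than ours, but they do not cover all networks. Chen, Klivans and Meka [7] handle every network with one hidden layer, with the weaker goal of small Gaussian mean squared error.

Among lower bounds, the closest to ours after [1] is [6]. For uniform approximation of norm-bounded networks of width $h$, it gives exponent $\min\{\lfloor h/3\rfloor,d\}$ in the inverse accuracy, against an upper bound with exponent $d$. Cryptographic lower bounds [8] concern running time and are conditional. Hiding a target among many disjoint alternatives is classical [9], and Doerr and Mayer [10] show that even one ridge function on a cube can require exponentially many samples.

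Our hard matrices start from Lindström's Möbius function construction for coin weighing [11]. Related extremal matrices appear in the work of Alon and Vu [12] and in Beck's proof that Siegel's lemma is sharp [13]. Our version adds two properties. The rows sum to zero, so that one extra neuron suffices. A certain lattice quotient is also cyclic, so that every added column is fully used even when $p$ is much larger than $W$.

## 7 Conclusion

At finite precision, the worst-case cost of functionally equivalent extraction depends on the network mainly through the width and weight precision of its first layer. It is about $\min\{p^d,2^d(pW\sqrt k)^k\}$, both for depth 2 networks of width $k+1$ and for arbitrary networks with $k$ first-layer neurons. With linear logits, the exponent of $p$ drops to one.

Several questions remain. We have not removed the factor $\lambda^{O(s_k)}$ in Theorem 1, and we do not know whether the factor $h$ in Theorem 3 is necessary. Our attacks assume noiseless answers, and we make no claim about their running time.

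## Appendix A. Formal Lower Bounds for Section 3.2

We first reduce the lower bounds to finding many functions with disjoint supports.

**Lemma 1.** *If $\mathcal C$ contains the zero function and $M$ nonzero functions with pairwise disjoint supports, then $Q(\mathcal C)\ge M/3$. The same bound holds for real queries if the supports are disjoint on $[0,p-1]^d$.*

*Proof.* Run the adversary on the zero function. It returns zero with probability at least $2/3$. With the same random choices, its run on one of the $M$ functions is identical unless it queries that function's support. The run on zero must therefore hit each support with probability at least $1/3$. Each query hits at most one support. ∎

Next we construct the first layer.

**Lemma 2.** *For all $k,W\ge1$ there is a power of two $D\ge1$ with*

$$(W\sqrt k/9)^k\le D\le(Wk)^k$$

*and the following property. For every $n\ge k$, some $(k+1)\times n$ $W$-matrix has rows summing to zero and takes at least $\min\{p^n,p^kD\}$ values on $\{0,\dots,p-1\}^n$.*

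*Proof.* **A lattice of polynomials.** Write $k=\sum_b k_b$ with $k_b=2^{m_b}-1$, each time taking the largest such number that fits. Let $\Gamma$ be the group of tuples $g=(g_b)_b$ in which $g_b$ is an integer multilinear polynomial in $m_b$ variables of degree less than $m_b$. The monomials of all blocks form a basis $e_1,\dots,e_k$, which we order by nondecreasing degree. Let $\Gamma_i$ be the integer span of $e_1,\dots,e_i$.

Define a linear map $\iota:\Gamma\to\mathbb Z^{k+1}$ as follows. Its first $k$ coordinates are the numbers $(-1)^{m_b-|z|}g_b(z)$ for $z\in\{0,1\}^{m_b}\setminus\{\mathbf 1\}$, where $|z|$ is the number of ones in $z$. Its last coordinate is $\sum_b g_b(\mathbf 1)$.

By Möbius inversion, the coefficient of $\prod_{j\in S}z_j$ in $g_b$ is

$$\sum_{T\subseteq S}(-1)^{|S|-|T|}g_b(\mathbf 1_T).\tag{1}$$

Hence $\iota$ is injective. The coordinates of $\iota(g)$ sum to zero, because the top coefficient of each $g_b$ vanishes.

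**Short vectors.** Let $w$ be the largest power of two that is at most $W$, and set

$$q_i=w\,2^{\max\{\deg e_i-1,\,0\}},\qquad D_i=q_1\cdots q_i,\qquad D_0=1,\qquad D=D_k .$$

For every integer $1\le c\le q_i$ there is an element $g_{i,c}\in c\,e_i+\Gamma_{i-1}$ that lies in a single block and has values in $[0,W]$ on that block's Boolean cube. To construct it, let $S$ be the set of variables of $e_i$. Exactly $q_i/w$ subsets $T\subseteq S$ have $|S|-|T|$ even. Give them integer values in $[0,w]$ with sum $c$, give the other subsets the value zero, and interpolate using only the variables in $S$. By (1), this has the required form.

Both $\iota(g_{i,c})$ and, for $i\ge2$, $\iota(g_{i,c}-e_{i-1})$ have entries in $[-W,W]$. Indeed, up to sign, each entry is a number in $[0,W]$ minus a number in $\{0,1\}$.

**A cyclic quotient.** We choose $u_i\in\{g_{i,q_i},\,g_{i,q_i}-e_{i-1}\}$ inductively. Let $\Lambda_i$ be the integer span of $u_1,\dots,u_i$, and let $G_i=\Gamma_i/\Lambda_i$. For any choices, triangularity gives $|G_i|=D_i$ and $\Lambda_k\cap\Gamma_i=\Lambda_i$. Thus $G_i$ embeds in $G_k$. We arrange that $e_i$ generates $G_i$.

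Take $u_1=g_{1,q_1}$. For $i\ge2$, the induction hypothesis gives

$$g_{i,q_i}\equiv q_ie_i+\beta e_{i-1}\pmod{\Lambda_{i-1}}$$

for some integer $\beta$. Subtract $e_{i-1}$ from $g_{i,q_i}$ exactly when $\beta$ is even. In $G_i$, the element $q_ie_i$ is then an odd multiple of $e_{i-1}$. Since $|G_i|$ is a power of two, $e_{i-1}$ is a multiple of $e_i$ in $G_i$. So $e_i$ generates $G_i$.

**Short vectors of every order.** Let $o$ be a power of two with $1<o\le D$. Choose $i$ with $D_{i-1}<o\le D_i$, and let $c=D_i/o$, a power of two smaller than $q_i$. The image of $\Gamma_{i-1}$ has index $q_i$ in the cyclic group $G_i$, so it equals $q_iG_i$. Therefore $g_{i,c}=(c+q_ij)e_i$ in $G_i$ for some integer $j$. This is an odd multiple of $ce_i$, so it has order $o$.

**The matrix.** Let $o_j=\min\{p^j,D\}$. For $1\le j\le n-k$, let $v_j$ be the vector of order $o_j$ just constructed, or zero if $o_j=1$. Take the columns

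$$\iota(u_1),\dots,\iota(u_k),\ \iota(v_1),\dots,\iota(v_{n-k}).$$

Consider the sums $\sum_i x_iu_i+\sum_j y_jv_j$ with $0\le x_i<p$ and $0\le y_j<o_j/o_{j-1}\le p$. In the cyclic group $G_k$, the subgroups generated by the $v_j$ form a chain with indices $o_j/o_{j-1}$. The class of the sum in $G_k$ therefore determines the $y_j$, from last to first. The $u_i$ are independent, so the sum also determines the $x_i$. This gives $p^ko_{n-k}=\min\{p^n,p^kD\}$ distinct values.

**The size of $D$.** Each $q_i$ is at most $Wk$, which gives the upper bound. Summing over the monomials of each block,

$$\log D=k\log w+\sum_b\Big(\frac{m_b}2-1\Big)(k_b-1).\tag{2}$$

Since $m_b\ge\log k_b$ and $m_b/2-1\le k_b/14$, the term for block $b$ is at least $\frac12k_b\log k_b-\frac{15}{14}k_b$.

We also have $\sum_bk_b\log k_b\ge k\log k-2k$. To see this, note that the greedy choice leaves a remainder $k'=k-k_1\le k/2$. By induction and convexity, with $0\log0=0$, the sum is at least

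$$k_1\log k_1+k'\log k'-2k'\ \ge\ (k\log k-k)-k .$$

Using $w>W/2$, we obtain $\log D\ge k\log(W\sqrt k)-\frac{43}{14}k$. Finally, $2^{43/14}<9$. ∎

For the rest of this appendix, fix $1\le k\le d$ and let $n=\min\{d,\,k+\lceil\log_pD\rceil\}$. Then $n\le k+\log D\le k+k\log(Wk)$, so $n\le s_k$. Let $A$ be the matrix of Lemma 2, with rows $a_1,\dots,a_{k+1}$. It takes at least $\min\{p^n,p^kD\}=\min\{p^d,p^kD\}$ values.

Split an input as $x=(x',x'')$, where $x'$ has $n$ coordinates. For a corner $y\in\{0,p-1\}^{d-n}$, let $\delta_y(x)=\|x''-y\|_1$. On the cube, $\delta_y$ is an affine function of $x''$ with coefficients $\pm1$.

**Proof of the lower bounds in Theorem 1.** For a value $t$ of $A$ and a corner $y$, put $z_i=a_i\cdot x'-t_i$ and

$$f_{t,y}(x)=\mathrm{ReLU}\Big(\tfrac12-\sum_{i=1}^k\mathrm{ReLU}(z_i)-\mathrm{ReLU}\big(z_{k+1}+\delta_y(x)\big)\Big).$$

This network lies in $\mathcal N_{k+1}$. It equals $1/2$ at any grid point with $Ax'=t$ and $x''=y$.

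Suppose that $f_{t,y}(x)>0$ at a real point of the cube. The $k+1$ subtracted terms then total less than $1/2$. Since $\sum_iz_i=0$ and $\delta_y\ge0$, their total is at least $\delta_y(x)$ and at least $\|z\|_1/2$. Hence

$$\|x''-y\|_1<\tfrac12,\qquad \|Ax'-t\|_1<1 .$$

Distinct corners are at distance at least 1. Distinct values of $A$ are integer vectors with coordinate sum zero, so they are at distance at least 2. Thus $x$ determines $(t,y)$, and the supports are disjoint.

There are at least

$$M=2^{d-n}\min\{p^d,p^kD\}$$

such networks. The lower bound on $D$ gives $M\ge\min\{p^d,(pW\sqrt k/9)^k\}$ and $M\ge2^{-n}9^{-k}B_k\ge18^{-s_k}B_k$. Both $D$ and $p^{d-k}$ are at least $2^{n-k}$, so $M\ge2^{d-k}p^k$ as well. Lemma 1 completes the proof. ∎

For the example in Section 3.2, take $d=784$, $p=256$, $W=1$ and $k=574=511+63$. Equation (2) gives $\log D=1909\ge8(d-k)$, so $M=p^d$. Likewise, $k=1$ gives $D=w$, so width 2 has $M=p^d$ once $W\ge p^{d-1}$.

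**Proof of the lower bounds in Theorems 2 and 3.** Let $V=\sum_{i\le2n}\binom di$. Greedily choose a set $Y$ of at least $2^{d-n}/V$ corners, any two of which differ in more than $2n$ coordinates. For a value $t$ of $A$ and $y\in Y$, consider the indicator on $\mathcal X$ of the system

$$a_i\cdot x'=t_i\quad(i<k),\qquad a_k\cdot x'+W\delta_y(x)=t_k .$$

It is a nonzero member of $\mathcal G_k$.

Two values of $a_k$ on the grid differ by at most $nW(p-1)$. So $\delta_y(x)\le n(p-1)$ on the support, and this determines $y\in Y$. The equations then determine $t_1,\dots,t_k$, and hence $t$. The supports are therefore disjoint, and Lemma 1 gives $Q(\mathcal G_k)\ge M/(3V)$.

We have $V\le(d+1)^{2n}\le\lambda^{2s_k}$. The estimate $\sum_{i\le m}\binom di\le(ed/m)^m$ for $m\le d$, together with $V\le 2^d$, also gives $\log V=O(\sqrt{s_kd})$. Since $s_k\le d\le\log B_k$, the lower bound of Theorem 2 follows.

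Each indicator is a ReLU network of depth 3. The first layer passes on the $k$ linear forms, using biases large enough to keep its neurons active. The second computes the positive and negative parts of the $k$ residuals. The third applies a ReLU to one minus their sum.

For $k=1$ there is a single integer residual $z$. The indicator is then the three-neuron gadget of [1],

$$\mathrm{ReLU}(z+1)-2\,\mathrm{ReLU}(z)+\mathrm{ReLU}(z-1),$$

which lies in $\mathcal L_3\subseteq\mathcal L_h$. Since $s_1=O(r_h)$, this proves the lower bound of Theorem 3. ∎

## Appendix B. Query Complexity of Non-Adaptive Extraction

We begin with the rank argument, in a form that Appendix C also uses.

**Lemma 3.** *Let $K\subset\mathbb Z^d$ be finite. Let $\varphi(x)=\sum_jg_j(A_jx)$, with matrices $A_j$ and real-valued functions $g_j$, and suppose that $x$ is the lexicographically first point of $K$ where $\varphi\ne0$. If $U\subset\mathbb Z^d$ satisfies $x+U-U\subseteq K$, then $|U|\le\sum_j|A_jU|$.*

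*Proof.* Order $U$ lexicographically and form the matrix $(\varphi(x+u-v))_{u,v\in U}$. If $u$ precedes $v$, then $x+u-v$ precedes $x$, so the entry is zero. The diagonal entries equal $\varphi(x)\neq0$. Hence the rank is $|U|$.

This matrix is the sum over $j$ of the matrices $(g_j(A_jx+A_ju-A_jv))_{u,v}$. The $j$th of these has at most $|A_jU|$ distinct rows, and rank is subadditive. ∎

**Lemma 4.** *Let $h\ge1$.*

*(a) Distinct members of $\mathcal G_h$ differ on $H\big(s_h,\ 4(4pW\sqrt{s_h})^h\big)$.*

*(b) Distinct members of $\mathcal L_h$ differ on $H(r_h,\ 2hr_hpW)$. This holds for any activation function.*

*Proof.* In (a) we may assume that outputs are real: compose both functions with the indicator of the value that one of them takes at a point of disagreement.

In either part, let $x$ be the lexicographically first point of disagreement, and let $r$ be its number of interior coordinates. If $r=0$, then $x$ lies in the stated set. Otherwise, for $m\in\{2,p\}$, define

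$$U_m=\prod_{j=1}^d\big\{0,\dots,\min\{m,\mu(x_j)\}-1\big\}.$$

Then $x+U_m-U_m\subseteq\mathcal X$. Also $|U_2|=2^r$ and $|U_p|=\prod_j\mu(x_j)$.

(a) Let $A,A'$ be the two first layers. Draw $u$ uniformly from $U_m$, and let $\bar u$ be its mean. Its coordinates are independent. Only $r$ of them vary, each with variance at most $m^2/12$. Therefore

$$\mathbb E\|A(u-\bar u)\|_2^2\le hrW^2m^2/12,$$

and the same holds for $A'$.

Put $\rho=mW\sqrt{r/3}$. By Markov's inequality, there is a set $U\subseteq U_m$ with $|U|\ge|U_m|/2$ such that $AU$ and $A'U$ each lie in a ball of radius $\rho\sqrt h$. The unit cubes centered at the integer points of such a ball fit in a ball of radius $(\rho+\frac12)\sqrt h$. Its volume is at most

$$\Big(\sqrt{2\pi e}\,\big(\rho+\tfrac12\big)\Big)^h\le(4mW\sqrt r)^h,$$

where we used $mW\sqrt r\ge2$. Lemma 3 now gives

$$|U_m|\le4(4mW\sqrt r)^h.\tag{3}$$

With $m=2$, this says $r\le2+3h+h\log W+\frac h2\log r$. Substituting $\log r\le\log h+r/h$ yields

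$$r\le4+6h+2h\log W+h\log h\le2h\log(32W\sqrt h).$$

So $r\le s_h$. With $m=p$, (3) gives the required bound on $\prod_j\mu(x_j)$.

(b) The difference of the two networks is a sum of $2h$ functions, each of one linear form with integer coefficients in $[-W,W]$. Each form takes at most $1+rW(m-1)\le rWm$ values on $U_m$. Lemma 3 gives $|U_m|\le2hrWm$.

With $m=2$ we get $2^r\le4hrW\le8hW2^{r/2}$, so $r\le r_h$. With $m=p$ we get $\prod_j\mu(x_j)\le2hr_hpW$. ∎

**Lemma 5.** *For $1\le r\le d$ and $N>1$,*

$$|H(r,N)|\le2^dN\min\Big\{\lambda^r,\ \binom dr e^{2\sqrt{r\ln N}}\Big\}.$$

*Proof.* Choose $r$ coordinates that include the interior ones, and set each other coordinate to $0$ or $p-1$. This can be done in $\binom dr2^{d-r}$ ways. For any $\varepsilon\ge0$, the number of admissible settings of the chosen coordinates is at most

$$\sum_{t\in\{0,\dots,p-1\}^r}\Big(\frac N{\prod_j\mu(t_j)}\Big)^{1+\varepsilon}\le N^{1+\varepsilon}\Big(2\sum_{i=1}^p i^{-1-\varepsilon}\Big)^r.$$

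For $\varepsilon=0$, the sum over $i$ is at most $2\log p$, which gives the first bound. For $\varepsilon>0$, it is at most $1+1/\varepsilon\le e^{1/\varepsilon}$. Taking $\varepsilon=\sqrt{r/\ln N}$ gives the second. ∎

**Proof of the upper bound in Theorem 2.** If $B_k=p^d$, query all of $\mathcal X$. Otherwise write $s=s_k$ and query the set in Lemma 4(a). Since $k\le s$,

$$N=4^{k+1}(s/k)^{k/2}(pW\sqrt k)^k=2^{O(s)}(pW\sqrt k)^k .$$

Hence $2^dN=2^{O(s)}B_k$ and $\ln N=O(\log B_k)$. Also $\log\binom ds=O(\sqrt{sd})$ and $s\le d\le\log B_k$. The two bounds of Lemma 5 give the two error terms. ∎

**Proof of the upper bound in Theorem 3.** If $B_1=p^d$, query all of $\mathcal X$. Otherwise query the set in Lemma 4(b), which determines every logit. By Lemma 5, its size is at most $2hr_h\lambda^{r_h}B_1$. ∎

## Appendix C. Query Complexity of Adaptive Extraction

Throughout, $1\le k\le d$ and $h=k+1$. We use two standard counting facts.

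- A family of $m$ affine functions on $\mathbb R^d$ has at most $(2m+1)^d$ sign patterns in $\{-,0,+\}^m$.
- As $F$ ranges over an $m$-dimensional space of functions on $\mathcal X$, there are at most $(|\mathcal X|+1)^m$ sets $\{F>0\}$. This follows from the VC dimension bound for linear spaces and the Sauer–Shelah lemma [23].

An *$n$-cell* is a subset of $\mathcal X$ defined by at most $n$ affine inequalities, strict or not, with real coefficients. We first show how to verify a hypothesis on one cell.

**Lemma 6.** *For $n\ge1$, every $n$-cell $K$ has a subset $T(K)$ of size at most $(pW)^k(n\lambda)^{O(d)}$ with the following property. Let $f\in\mathcal N_{k+1}$, and let $\psi$ be an affine function that is either zero throughout $K$ or positive throughout $K$. If $f=\psi$ on $T(K)$, then $f=\psi$ on $K$.*

*Proof.* **Integer inequalities.** Consider one defining inequality, with solution set $Y\subseteq\mathcal X$. Since $\mathcal X$ is finite, the system

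$$a\cdot x+b\ge0\quad(x\in Y),\qquad a\cdot x+b\le-1\quad(x\in\mathcal X\setminus Y)$$

in the unknowns $(a,b)$ is feasible. It has a vertex, because $\mathcal X$ affinely spans $\mathbb R^d$. Applying Cramer's rule and clearing the denominator gives an integer solution with entries of magnitude at most $(d+1)!\,p^{d+1}$.

After adding the $2d$ inequalities of the cube, we can thus write

$$K=\{x\in\mathbb Z^d:\ \ell_j(x)\ge0\text{ for all }j\}$$

with at most $n+2d$ integer affine functions $\ell_j$, each bounded by $2^{O(\lambda^2)}$ on $\mathcal X$.

**The test set.** Put two points of $K$ in the same *class* if, for every $j$, their values of $\ell_j$ are both zero or lie in the same interval $[2^i,2^{i+1})$. The classes are determined by the signs of $O((n+d)\lambda^2)$ affine functions $\ell_j-2^i+\frac12$. So there are $(n\lambda)^{O(d)}$ classes.

If $x,u,v$ lie in one class $U$, then $\ell_j(x+u-v)=\ell_j(x)+\ell_j(u)-\ell_j(v)\ge0$ for every $j$. Hence

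$$x+U-U\subseteq K\qquad\text{for all }x\in U.\tag{4}$$

Let $R=dpW$. A row of a $W$-matrix takes at most $R$ values on $\mathcal X$. Define $T(K)$ as the union of the classes with at most $3dR^k$ points. It has the claimed size.

Now write $f=\mathrm{ReLU}(F)$ with $F\in\mathcal L_h$, and suppose that $f=\psi$ on $T(K)$.

**Case $\psi>0$.** Here $F=\psi$ on $T(K)$. Suppose that $F\ne\psi$ somewhere on $K$. Let $x$ be the lexicographically first such point, and let $U$ be its class. Since $x\notin T(K)$, we have $|U|>3dR^k$.

The function $F-\psi$ is a sum of $h$ functions of the forms $a_i\cdot x$ and $d$ functions of single coordinates. By (4) and Lemma 3, $|U|\le(h+d)R\le3dR^k$, a contradiction. So $F=\psi>0$ on $K$, and $f=\psi$ there.

**Case $\psi=0$.** Suppose that $F>0$ somewhere on $K$. Among such points, consider those that maximize $\alpha_h\,a_h\cdot x$, and let $x$ be the lexicographically first. Since $x\notin T(K)$, its class has more than $R^k$ points. It therefore contains distinct $u,v$ with $a_i\cdot u=a_i\cdot v$ for all $i\le k$.

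Choose $z\in\{u-v,v-u\}$ so that either $\alpha_h\,a_h\cdot z>0$, or $\alpha_h\,a_h\cdot z=0$ and $z$ is lexicographically negative. By (4), $x+z\in K$.

Moving from $x$ to $x+z$ leaves the first $k$ neurons unchanged. It does not decrease $\alpha_h\mathrm{ReLU}(a_h\cdot x+b_h)$, whatever the sign of $\alpha_h$. Thus $F(x+z)\ge F(x)>0$, which contradicts the choice of $x$. ∎

We now bound the number of hypotheses that must be verified.

**Lemma 7.** *A deterministic adversary can extract every member of $\mathcal N_{k+1}$ with $(pW)^k\lambda^{O(d)}$ queries.*

*Proof.* **A finite cover.** For a network $\mathrm{ReLU}(F)$, let $S_i\subseteq\mathcal X$ be the set where neuron $i$ has positive input, and let $S_0=\{F>0\}$. Put $m=h(d+1)+1$.

There are at most $(|\mathcal X|+1)^m$ choices of $(S_1,\dots,S_h)$. Given these sets, $F$ lies in the span of the $m$ functions $1$, $\mathbf 1_{S_i}$ and $x_j\mathbf 1_{S_i}$. So there are at most $(|\mathcal X|+1)^m$ choices of $S_0$. Given $S_0$ too, the network equals $\mathbf 1_{S_0}F$ and lies in a fixed linear space of dimension at most $m$.

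Thus $\mathcal N_{k+1}$ is covered by $2^{\lambda^{O(1)}}$ linear spaces $V_\tau\subseteq\mathbb R^{\mathcal X}$, each of dimension at most $m$.

**A potential.** Let $C_\tau$ be the set of members of $\mathcal N_{k+1}\cap V_\tau$ consistent with all answers so far. Give $\tau$ mass zero if $C_\tau$ is empty. Otherwise give it mass $2^{\dim C_\tau}$, where the dimension is that of the affine hull.

The total mass starts at no more than $2^{\lambda^{O(1)}}$. No mass ever increases, and the total stays at least 1 because the victim remains consistent. If an answer contradicts some member of $C_\tau$, the surviving members lie in a hyperplane that misses that member. The mass of $\tau$ then falls by at least half.

**Hypothesis selection.** At the start of a round, choose $f_\tau\in C_\tau$ for each nonempty $C_\tau$. Fix an odd $t=O(\lambda)$ with $2p^de^{-t/8}<1$. We claim that some $t$ of the $f_\tau$, allowing repetition, have a pointwise median $\Phi$ with the following property:

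> For every $x\in\mathcal X$, the indices with $f_\tau(x)\ge\Phi(x)$ carry at least a quarter of the mass, and so do those with $f_\tau(x)\le\Phi(x)$.

To prove this, sample $t$ indices independently in proportion to their mass, and fix $x$. Call $\tau$ *high* if the indices $\sigma$ with $f_\sigma(x)\ge f_\tau(x)$ carry less than a quarter of the mass. The high indices together carry less than a quarter, as one sees from the high index with the smallest value.

The first condition can fail at $x$ only if at least half of the samples are high. By Hoeffding's inequality, this has probability at most $e^{-t/8}$. The second condition is symmetric, and a union bound proves the claim. The adversary finds a suitable choice by exhaustive search, which uses no queries.

**Verification.** Write the chosen networks as $\mathrm{ReLU}(F_1),\dots,\mathrm{ReLU}(F_t)$. Partition $\mathcal X$ by the signs of the inputs to their $th$ first-layer neurons. Each $F_i$ is affine on each part. Refine each part by the signs of all $F_i$ and all $F_i-F_j$.

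This produces $\lambda^{O(d)}$ cells, each defined by $\lambda^{O(1)}$ inequalities. On each cell the order of $0,F_1,\dots,F_t$ is fixed, so $\Phi$ is either zero or a positive affine function there.

Query $T(K)$ for every cell $K$, at a total cost of $(pW)^k\lambda^{O(d)}$. If all answers agree with $\Phi$, then $\Phi$ equals the victim by Lemma 6, and the adversary returns it.

**Elimination.** Otherwise, some answer lies strictly above or strictly below $\Phi$. It contradicts $f_\tau$ for indices that carry at least a quarter of the mass. The total mass therefore falls to at most $7/8$ of its previous value. There can be only $\lambda^{O(1)}$ such rounds, which gives the claimed number of queries. ∎

**Proof of the upper bound in Theorem 1.** If $B_k=p^d$, query all of $\mathcal X$. Otherwise let $r=s_{k+1}$, so that $k\le r\le d$ and $r=O(s_k)$.

Consider the $\binom dr2^{d-r}$ faces obtained by fixing $d-r$ coordinates, each to $0$ or $p-1$. On each face, the victim is a member of $\mathcal N_{k+1}$ in dimension $r$, since the fixed coordinates only change the biases. By Lemma 7, we can extract all of these restrictions with

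$$\binom dr2^{d-r}(pW)^k(2r\log p)^{O(r)}\ \le\ \lambda^{O(s_k)}B_k$$

queries. The faces contain every point with at most $r$ interior coordinates. By Lemma 4(a), the values at these points determine the victim on all of $\mathcal X$. ∎
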